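# ON THE p-MEDIAN POLYTOPE OF GRAPHS WITH NO FORK: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baïou, Barahona, and Correa proved that the natural relaxation of the prize-collecting $p$-median problem on a bipartite graph, strengthened by a family of inequalities of Cho, Johnson, Padberg, and Rao, is integral for every $p$ exactly when the graph has no fork. We give a short, self-contained proof. Local changes to the solutions on a nontrivial facet of the facility location polytope show that, if there is no fork, each location in the support of the facet has two customers in that support. Two exchange arguments then finish the proof. The graph is not decomposed, and no earlier description of a polytope is used.

**Key words.** $p$-median, uncapacitated facility location, facets, intersection property

**AMS subject classifications.** 90C27, 90C57

## 1. Introduction.

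In the prize-collecting *uncapacitated facility location problem* one opens facilities at some locations and assigns each customer to at most one open facility, so as to maximize a linear profit. In the prize-collecting *$p$-median problem* exactly $p$ facilities have to be opened. The permitted assignments are the arcs of a bipartite directed graph $G=(U\cup V,A)$ without isolated nodes. Every arc goes from a *customer* in $U$ to a *location* in $V$.

By a *solution* we mean an integer vector $(x,y)$, necessarily a 0-1 vector, that satisfies

$$\sum_{v:(u,v)\in A}x(u,v)\le 1\quad\forall u\in U,\tag{1}$$

$$x(u,v)\le y(v)\quad\forall (u,v)\in A,\tag{2}$$

$$y(v)\le 1\quad\forall v\in V,\tag{3}$$

$$x(u,v)\ge 0\quad\forall (u,v)\in A.\tag{4}$$

A location $v$ is *open* if $y(v)=1$, and $u$ is *assigned* to $v$ if $x(u,v)=1$. The convex hull of all solutions is $UFLP'(G)$. The convex hull of those that also satisfy

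$$\sum_{v\in V}y(v)=p\tag{5}$$

is $pMP'(G)$. Requiring equality in (1) gives their faces $UFLP(G)$ and $pMP(G)$. Let $Q_p(G)$ be the set of points of $UFLP'(G)$ that satisfy (5). If $Q_p(G)$ is integral for every integer $p\ge0$, then $UFLP'(G)$ is said to have the *intersection property*.

For $F\subseteq A$, let $N^-(F)$ be the set of tails and $N^+(F)$ the set of heads of the arcs in $F$. The *CJPR-inequalities*, due to Cho, Johnson, Padberg, and Rao [4], are

$$\sum_{(u,v)\in F}x(u,v)-\sum_{v\in N^+(F)}y(v)\le\frac{|N^-(F)|-1}{2}.\tag{6}$$

Here $F$ is any arc set such that $|N^-(F)|$ is odd and at least three, and each node of $N^+(F)$ is the head of exactly two arcs of $F$.

A *fork* is a subgraph, not necessarily induced, with three customers $u_1,u_2,u_3$, four locations $v,v_1,v_2,v_3$, and the six arcs $(u_i,v)$, $(u_i,v_i)$, $i=1,2,3$. We call $v$ its *center*. The main result of Baïou, Barahona, and Correa [1, Theorem 23] is that (1)–(6) describes $pMP'(G)$ for every $p$ if and only if $G$ has no fork. Our purpose is to prove it more simply.

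As in [1], we first describe $UFLP'(G)$ and then establish the intersection property. For the first step, the proof in [1] deletes twins and customers of degree one, and shows that the remaining components are of two kinds. One kind is settled by the description in [4] of the polytope with three locations. The other is settled by Edmonds' matching polytope theorem [6] and a result of Pulleyblank and Edmonds on its facets [11]. The deleted customers are then restored by passing to the stable set polytope and applying results of Chvátal [5] and Mahjoub [10].

We need none of these results. We examine the support of a single facet, where twins, customers of degree one, and locations of degree three or more can each be excluded in a few lines. The facet is then identified by one alternating path argument. For the second step, a single exchange replaces the explicit convex decomposition of [1].

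The method of studying the solutions on an unknown facet comes from Lovász's proof [9] of Edmonds' theorem, and so does the alternating path argument. Necessary conditions for nontrivial facets of location polytopes have been studied in [4] and [3], and we claim no novelty for the individual conditions in subsection 3.1. The link between locations of degree two and matchings appears in [1]. The auxiliary graph and the fractional point of section 4 are also from [1], which adapts an argument of Calvillo [2]. Exchanging along a component is the idea behind Chvátal's adjacency criterion for stable sets [5]. For three locations, with every customer assigned, a different short proof of the description in [4] was recently given by Lee [8].

Section 2 collects the elementary facts that we need. In section 3 we describe $UFLP'(G)$ for graphs with no fork. Section 4 contains the intersection property and the main theorem, and section 5 some closing comments.

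## 2. Preliminaries.

**2.1. Two facts on polytopes.** A polytope is *integral* if all its extreme points are integer vectors; this includes the empty polytope. An *edge* is a face of dimension one. We use two textbook facts.

- **(P1)** Up to a scalar factor, exactly one nontrivial linear equation holds at all extreme points of a given facet of a full-dimensional polytope. Such a polytope is described by any system of valid inequalities that includes one for each facet.
- **(P2)** An extreme point of the intersection of a polytope $P$ with a hyperplane is either an extreme point of $P$, or lies on an edge of $P$ whose ends are strictly on opposite sides of the hyperplane.

The polytope $UFLP'(G)$ is full dimensional. Indeed, one may open nothing, or open any single location, or open any single location and assign to it any one adjacent customer.

**2.2. Validity of the CJPR-inequalities.** Let $F$ be as in (6). The sum $\sum_{(u,v)\in F}x(u,v)$ is at most $|N^-(F)|$ by (1) and (4), and at most $2\sum_{v\in N^+(F)}y(v)$ by (2). Averaging these bounds shows that the left-hand side of (6) is at most $|N^-(F)|/2$. For a solution it is an integer, and $|N^-(F)|$ is odd. Hence (6) is valid for $UFLP'(G)$.

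**2.3. A property of matchings.** The next lemma is the core of the proof in [9]. For unit weights it is due to Gallai [7]. We include the argument.

LEMMA 1. *Let $H$ be a loopless multigraph with positive edge weights, and call a matching optimal if it has maximum weight. If each node is missed by some optimal matching, then every optimal matching misses exactly one node in each component of $H$.*

*Proof.* Suppose that an optimal matching $M$ misses two nodes $r,s$ of one component. Choose $M,r,s$ so that the number of edges on a shortest path from $r$ to $s$ is minimum. Since the weights are positive, $r$ and $s$ are not adjacent, so this path has an interior node $q$. By minimality $M$ covers $q$.

Let $M'$ be an optimal matching that misses $q$. The component of $M\triangle M'$ containing $q$ is a path $P$ with one end at $q$. The matchings $M\triangle P$ and $M'\triangle P$ have the same total weight as $M$ and $M'$, so both are optimal. Neither $r$ nor $s$ is an interior node of $P$, so one of them, say $r$, is not on $P$. Then $M\triangle P$ misses both $r$ and $q$, contrary to minimality.

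Thus an optimal matching misses at most one node in each component. In any given component, some optimal matching misses a node, hence exactly one. So the component has an odd number of nodes, and every matching misses at least one of them. ∎

## 3. The description of $UFLP'(G)$.

This section proves the following statement, which is Theorem 12 of [1].

THEOREM 2. *If $G$ has no fork, then the system* (1)–(4), (6) *describes $UFLP'(G)$.*

Fix a facet of $UFLP'(G)$ that is *nontrivial*, that is, not defined by any of (1)–(4). Let it be defined by

$$\sum_{(u,v)\in A}a(u,v)x(u,v)-\sum_{v\in V}b(v)y(v)\le\alpha.\tag{7}$$

We call the left-hand side of (7) the *value* of a solution. A solution is *tight* if its value is $\alpha$, so no modification of a tight solution can increase its value. By (P1), it suffices to find an inequality (6) that all tight solutions satisfy with equality. We study the coefficients of (7) in subsection 3.1 and find this inequality in subsection 3.2.

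**3.1. The support of a nontrivial facet.** By (P1), each inequality in (1)–(4) is strict for some tight solution. In other words:

- **(T1)** each customer is unassigned in some tight solution;
- **(T2)** for each arc $(u,v)$, some tight solution opens $v$ and does not assign $u$ to $v$;
- **(T3)** each location is closed in some tight solution;
- **(T4)** for each arc $(u,v)$, some tight solution assigns $u$ to $v$.

Opening the location in (T3) shows that $b\ge0$. Cancelling the assignment in (T4) shows that $a\ge0$. Define

$$L(u)=\{v:(u,v)\in A,\ a(u,v)>0\},\qquad C(v)=\{u: v\in L(u)\}.$$

Closing $v$ in (T2), and cancelling all assignments to it, shows that

$$b(v)\le\sum_{u'\in C(v)\setminus\{u\}}a(u',v)\quad\forall (u,v)\in A.\tag{8}$$

Since no location is isolated, $b(v)=0$ whenever $C(v)=\emptyset$. In particular $a\ne0$, because the left-hand side of (7) is not identically zero.

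Call a customer $u$ *served* if it is assigned to a location in $L(u)$. A customer that is not served contributes nothing to the value, and moving it to an open location in $L(u)$ would increase the value. Hence

$$\text{in a tight solution, $u$ is served if and only if some location in $L(u)$ is open.}\tag{9}$$

The following lemma holds whether or not $G$ has a fork.

LEMMA 3. *Let $v\in L(u)$. Then*

(i) *$L(u)\ne\{v\}$;*

(ii) *$L(u')\ne L(u)$ for every customer $u'\ne u$;*

(iii) *$a(u,v)\le b(v)$;*

(iv) *$L(u')\not\subseteq L(u)$ for some $u'\in C(v)$.*

*Proof.* In the solution given by (T2), $u$ is served, by (9), but is not assigned to $v$. This proves (i).

If $L(u')=L(u)$ with $u'\neq u$, then by (9) every tight solution satisfies

$$\sum_{w\in L(u)}x(u,w)-\sum_{w\in L(u)}x(u',w)=0.$$

This equation has coefficients of both signs on $x$, whereas $a\ge0$. This contradicts (P1) and proves (ii).

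Now take a tight solution in which $u$ is unassigned. By (9), all of $L(u)$ is closed, including $v$. Let $R$ be the set of customers in $C(v)$ that are not served. Opening $v$ and moving all of $R$ to it shows that

$$\sum_{u'\in R}a(u',v)\le b(v).$$

Since $u\in R$, this gives (iii). Since $a(u,v)>0$, comparison with (8) gives $R\ne C(v)$. So some $u'\in C(v)$ is served. Its location belongs to $L(u')$ and is open, hence is not in $L(u)$. This proves (iv). ∎

LEMMA 4. *Suppose that $G$ has no fork and $C(v)\ne\emptyset$. Then $|C(v)|=2$, and $a(u,v)=b(v)$ for both customers $u\in C(v)$.*

*Proof.* Lemma 3(iv) gives $|C(v)|\ge2$. Suppose that $C(v)$ contains three customers $u_1,u_2,u_3$. By Lemma 3(i) and (ii), the sets $L(u_i)\setminus\{v\}$ are nonempty and pairwise different, so the union of any two has at least two elements. They have no system of distinct representatives, since this would give a fork with center $v$. By Hall's theorem, the union of all three has only two elements $v_1,v_2$. After renumbering the customers, we therefore have

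$$L(u_1)=\{v,v_1\},\qquad L(u_2)=\{v,v_2\},\qquad L(u_3)=\{v,v_1,v_2\}.$$

Lemma 3(iv), applied to $u_3$, yields a customer $u'\in C(v)$ and a location $v'\in L(u')\setminus\{v,v_1,v_2\}$. Then $u'\notin\{u_1,u_2\}$, so the customers $u_1,u_2,u'$ and the locations $v,v_1,v_2,v'$ give a fork, a contradiction.

Thus $|C(v)|=2$. For either $u\in C(v)$, inequality (8) for the arc from the other customer reads $b(v)\le a(u,v)$. Lemma 3(iii) is the reverse inequality. ∎

**3.2. The proof of Theorem 2.** Let $W=\{v:C(v)\ne\emptyset\}$. This set is nonempty because $a\neq0$. Form a multigraph $H$ whose nodes are the customers $u$ with $L(u)\ne\emptyset$. Each $v\in W$ is an edge of $H$, of weight $b(v)>0$, that joins the two customers in $C(v)$. By Lemma 4, the value of a solution is

$$\sum_{v\in W}b(v)\,t(v),\qquad\text{where}\quad t(v)=\sum_{u\in C(v)}x(u,v)-y(v)\in\{-1,0,1\}.$$

We have $t(v)=1$ only if both ends of $v$ are assigned to $v$, so the edges with $t(v)=1$ form a matching. Conversely, given a matching, open its edges and assign to each its two ends. Then $t$ is the incidence vector of that matching. It follows that $\alpha$ is the maximum weight of a matching of $H$, and that for every tight solution $t$ is the incidence vector of an optimal matching.

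By (T1), each node of $H$ is missed by an optimal matching, so Lemma 1 applies. Take a component of $H$, with node set $S$ and edge set $W'$. Then $|S|$ is odd, and $|S|\ge3$ because $H$ has no isolated node. Moreover, every tight solution satisfies

$$\sum_{v\in W'}t(v)=\frac{|S|-1}{2}.$$

This is equality in (6) for $F=\{(u,v):v\in W',\ u\in C(v)\}$. Hence our facet is defined by a CJPR-inequality. ∎

## 4. The intersection property and the description of $pMP'(G)$.

In view of (P2), we compare the numbers of open locations at the two ends of an edge.

LEMMA 5. *Suppose that $G$ has no fork. If the solutions $z^1,z^2$ are the ends of an edge of $UFLP'(G)$, then their numbers of open locations differ by at most one.*

*Proof.* Let $J_i$ be the set of locations open in $z^i$, and suppose that $|J_1|\ge|J_2|+2$. Define a simple bipartite graph $D$ with sides $J_1\setminus J_2$ and $J_2\setminus J_1$. Join $v\in J_1\setminus J_2$ to $w\in J_2\setminus J_1$ if some customer is assigned to $v$ in $z^1$ and to $w$ in $z^2$.

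Different edges come from different customers, so a node with three neighbors would be the center of a fork. Hence the components of $D$ are paths (possibly single nodes) and even cycles, and in each of them the two sides differ in size by at most one. Since $|J_1|>|J_2|$, the node set $K$ of some component satisfies $|K\cap J_1|=|K\cap J_2|+1$.

Let $U_K$ be the set of customers that are assigned to a location of $K$ in at least one of $z^1,z^2$. Let $z^3$ agree with $z^2$ on the variables $y(v)$ with $v\in K$ and $x(u,w)$ with $u\in U_K$, and with $z^1$ on all other variables. Define $z^4$ in the same way with $z^1$ and $z^2$ interchanged. Then $z^3+z^4=z^1+z^2$.

To see that $z^3$ is a solution, only (2) needs checking. Suppose that $z^3$ assigns $u$ to $w$.

- If $u\notin U_K$, the assignment comes from $z^1$. So $w\in J_1\setminus K$, and $w$ is open in $z^3$.
- If $u\in U_K$, the assignment comes from $z^2$, so $w\in J_2$. If $w\in K$, it is open in $z^3$. If $w\notin K$, then $z^1$ must assign $u$ to some $v\in K$. In that case $w\in J_1$, since otherwise $vw$ would be an edge of $D$ leaving $K$. So $w$ is again open in $z^3$.

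By symmetry $z^4$ is a solution too. The edge $[z^1,z^2]$ is a face that contains the midpoint of $z^3$ and $z^4$, so it contains $z^3$. Its only 0-1 points are its ends. But $z^3$ opens $|J_1|-1$ locations, so it is neither $z^1$ nor $z^2$, a contradiction. ∎

We can now prove Theorem 21 of [1].

THEOREM 6. *The intersection property holds for $UFLP'(G)$ exactly when $G$ has no fork.*

*Proof. Necessity.* Suppose that $G$ has a fork, labeled as in section 1. Let $z^1$ open only $v$ and assign $u_1,u_2,u_3$ to it. Let $z^2$ open only $v_1,v_2,v_3$ and assign each $u_i$ to $v_i$. All other customers are unassigned in both. The midpoint $\bar z$ of $z^1$ and $z^2$ lies in $Q_2(G)$.

Consider any solution that has a positive coefficient in a convex combination of solutions equal to $\bar z$. It vanishes wherever $\bar z$ does, and it satisfies with equality each inequality in (1)–(2) that $\bar z$ satisfies with equality. Therefore

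$$y(v)+y(v_i)=x(u_i,v)+x(u_i,v_i)=1,\qquad i=1,2,3,$$

and the solution opens $3-2y(v)$ locations. This number is odd. So $\bar z$ is not a convex combination of integer points of $Q_2(G)$, and $Q_2(G)$ is not integral.

*Sufficiency.* Suppose that $G$ has no fork, and let $p$ be an integer. By Lemma 5, no edge of $UFLP'(G)$ has its ends strictly on opposite sides of the hyperplane (5). By (P2), every extreme point of $Q_p(G)$ is an extreme point of $UFLP'(G)$, hence an integer vector. ∎

The main theorem of [1] follows.

THEOREM 7. *Let $G=(U\cup V,A)$ be a bipartite graph without isolated nodes. The system* (1)–(6) *describes $pMP'(G)$ for every integer $p\ge0$ if and only if $G$ has no fork.*

*Proof.* Let $R_p(G)$ be the polytope defined by (1)–(6). By subsection 2.2,

$$pMP'(G)\subseteq Q_p(G)\subseteq R_p(G).$$

The first inclusion is an equality exactly when $Q_p(G)$ is integral. If $G$ has no fork, both inclusions are equalities for every $p$, by Theorems 6 and 2. If $G$ has a fork, the first inclusion is strict for $p=2$. ∎

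Passing to the faces on which (1) holds with equality, we obtain the versions in which every customer must be assigned.

COROLLARY 8. *Suppose that $G$ has no fork, and write* (1) *as equations. Then* (1)–(4), (6) *describes $UFLP(G)$, and* (1)–(6) *describes $pMP(G)$ for every integer $p\ge0$.*

## 5. Final remarks.

The absence of forks was used twice, each time to bound a degree by two: in the support of a facet (Lemma 4), and in the graph that compares two solutions (Lemma 5). We have dealt only with the polyhedral results of [1], and refer to that paper for separation and for combinatorial algorithms.

The three-location theorem of [4], which is an ingredient of the proof in [1], is a by-product here. If $|V|\le3$, there is no fork. The component chosen in subsection 3.2 then has at most three edges, so its odd number of nodes is three. Each of these nodes is missed by an optimal matching that covers the other two, so the component is a triangle. Thus $UFLP'(G)$ is described by (1)–(4) and the inequalities (6) in which $F$ is a cycle through three customers and three locations.
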